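# A Second-Moment Proof of the Terminal-Time Bounds for Predictive Mirror Descent in Convex Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive mirror descent can be obtained as the equilibrium feedback of a stochastic differential game with a memory state. Pan, Li, and Zhu introduced this construction and bounded its last iterate near a stable equilibrium by combining an exit estimate, an exponential martingale inequality, and a union bound. This letter proves their theorems, with the same assumptions and constants, from first and second moments alone. The key observation is that the variance of the noise is controlled by the dissipation that their exit estimate discards. One application of Chebyshev's inequality then covers exit and terminal deviation together, with no more failure probability than was allotted to exit. The resulting bound contains no confidence parameter, and the original high-probability theorem follows by shrinking the localization radius.

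## I. Introduction

Mirror descent lets the players of a convex game seek an equilibrium through gradient steps adapted to the geometry of their strategy sets. Predictive variants evaluate the gradient at an anticipated profile in order to improve the last iterate. Pan, Li, and Zhu [1] derive such a prediction from a stochastic mirror differential game (SMDG). They identify its equilibrium feedback [1, Thm. 1], bound the expected terminal energy and the probability of leaving a neighborhood of equilibrium [1, Thm. 2], and conclude with a high-probability terminal bound [1, Thm. 3].

The last result has a deviation term proportional to $\sqrt{\log(1/\delta)}$ and fails with probability at most $\delta+\varepsilon_T(r)$, where $\varepsilon_T(r)$ is the exit bound. Its proof estimates the exit probability, bounds a quadratic variation by its worst case, applies the exponential martingale inequality, and adds the two failure probabilities.

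However, the statement does not require exponential concentration. The dissipation of the energy and the quadratic variation of its noise are governed by the same quantity, the time integral of the energy. Keeping this integral in both estimates lets the first pay for the second.

**Our contributions are twofold.** First, Thm. 2 replaces the exit estimate, the exponential inequality, and the union bound with one second-moment estimate, whose total failure probability is $\varepsilon_T(r)$. Second, Thm. 3 recovers the bound of [1] by a change of radius, with $\log(1/\delta)$ improved to $1-\delta$. Our theorems are numbered as in [1], and each contains its counterpart. No result of [1] is assumed. From stochastic calculus we use only Itô's formula and the mean and variance of a stochastic integral.

**Related Works.** The closest work is [1], which builds on the variational descriptions of mirror descent in [2], [3]. The Fenchel identity in Thm. 1, the pointwise estimates in Lemma 1, and the integrating factor in (12) come from [1]. We rederive them for completeness and claim no novelty for them.

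Exit estimates from stopped Lyapunov functions are due to Kushner [4, Ch. III]. Later refinements use exponential barriers [5] or comparison with Ornstein–Uhlenbeck processes [6]. In discrete time, [7], [8] localize stochastic optimistic methods under finite-variance noise, so the use of second moments for localization is established. What we add is the charging of the variance to the dissipation, which places the terminal deviation inside the unchanged exit bound.

## II. Problem Formulation

**Preliminaries and Notation.** Vector norms are Euclidean and $\|\cdot\|_F$ is the Frobenius norm. For a proper closed convex function $f$ with conjugate $f^*$, write

$$
\mathcal{FC}_f(y,p)\triangleq f(y)+f^*(p)-\langle y,p\rangle,\qquad
D_f(x,x')\triangleq f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle .
$$

The Fenchel–Young inequality states that $\mathcal{FC}_f\ge0$. At an interior point $y$ of the domain where $f$ is differentiable, equality holds exactly when $p=\nabla f(y)$.

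**Convex Game.** The setting is that of [1]. Player $i\in\mathcal N$ has a closed convex strategy set $\mathcal Y_i\subset\mathbb R^{n_i}$, a $C^2$ cost $\psi_i(y_i,y_{-i})$ that is convex in $y_i$, and a Legendre potential $\phi_i$ on $\mathcal Y_i$. Put $\Psi\triangleq\operatorname{col}(\nabla_i\psi_i)_{i\in\mathcal N}$ and $\phi(y)\triangleq\sum_i\phi_i(y_i)$. Fix a Nash equilibrium $y^\star$ with dual point $x^\star=\nabla\phi(y^\star)$.

A state $z=(x,e)$ consists of a dual variable and a memory variable. Its realized and predicted profiles are $y=\nabla\phi^*(x)$ and $\hat y=\nabla\phi^*(x+e)$. Capital letters denote the corresponding processes.

**Stochastic Mirror Differential Game.** We work on a filtered probability space satisfying the usual conditions, with independent standard Brownian motions $W_i,\widetilde W_i$. From a deterministic initial state $Z_0$, player $i$ uses adapted controls in the dual space $\mathbb R^{n_i}$ to steer

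$$
dX_{i,t}=U_{i,t}\,dt+\Sigma_i(Z_t)\,dW_{i,t},\qquad
dE_{i,t}=V_{i,t}\,dt+\widetilde\Sigma_i(Z_t)\,d\widetilde W_{i,t}. \tag{1}
$$

The diffusion matrices are measurable, and $\Sigma,\widetilde\Sigma$ denote their block-diagonal concatenations. Given $\alpha,\eta>0$, the stage cost is

$$
\begin{aligned}
c_i(z,u,v)={}&\psi_i(\hat y)+\psi_i^*(-u_i\mid\hat y_{-i})+\langle u_i,y_i^\star\rangle\\
&+\alpha\eta\,\mathcal{FC}_{\psi_i(\cdot,y_{-i})}\Big(y_i,-\frac{v_i+\alpha e_i}{\alpha\eta}\Big)-\langle v_i,\hat y_i-y_i^\star\rangle,
\end{aligned} \tag{2}
$$

where conjugates of $\psi_i$ are taken over $y_i\in\mathcal Y_i$. The terminal cost is $q_i(z)\triangleq D_{\phi_i^*}(x_i+e_i,x_i^\star)$. Player $i$ minimizes $\mathbb E[\int_0^Tc_i\,dt+q_i(Z_T)]$.

## III. Equilibrium Mirror Path and Second-Moment Stability

We first identify the dynamics, then record two pointwise inequalities for their energy, and finally derive the terminal-time bounds from those two inequalities.

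### A. Equilibrium feedback

As in [1], the Hamiltonian of player $i$ is formed with $q_i$ as the value ansatz.

**Theorem 1.** *Suppose a closed-loop equilibrium $(U^\star,V^\star)$ of the SMDG minimizes each player's Hamiltonian pointwise, relative to this ansatz. Then $U_t^\star=-\Psi(\hat Y_t)$ and $V_t^\star=-\alpha E_t-\alpha\eta\Psi(Y_t)$, and the equilibrium path solves*

$$
\begin{aligned}
dX_t&=-\Psi(\hat Y_t)\,dt+\Sigma(Z_t)\,dW_t,\\
dE_t&=-\alpha\big[E_t+\eta\Psi(Y_t)\big]\,dt+\widetilde\Sigma(Z_t)\,d\widetilde W_t .
\end{aligned} \tag{3}
$$

*Proof.* The function $q_i$ depends only on $x_i+e_i$, with gradient $\hat y_i-y_i^\star$, and the diffusion is uncontrolled. Up to a control-free term, the Hamiltonian is therefore $\langle\hat y_i-y_i^\star,u_i+v_i\rangle+c_i$. By (2), this equals

$$
\mathcal{FC}_{\psi_i(\cdot,\hat y_{-i})}(\hat y_i,-u_i)
+\alpha\eta\,\mathcal{FC}_{\psi_i(\cdot,y_{-i})}\Big(y_i,-\frac{v_i+\alpha e_i}{\alpha\eta}\Big).
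$$

Since $\phi_i$ is Legendre, $y_i$ and $\hat y_i$ are interior to $\mathcal Y_i$. By Fenchel–Young, the sum is nonnegative and vanishes exactly at the stated controls. Inserting them in (1) gives (3). ∎

### B. Local assumptions and exit time

Let $Z$ be a continuous adapted solution of (3). For $\kappa>0$, its energy is

$$
\mathcal V(x,e)\triangleq D_{\phi^*}(x,x^\star)+\frac\kappa2\|e\|^2 .
$$

The following hypotheses are those of [1]. They concern neighborhoods $\mathcal X_\star$ of $x^\star$ and $\mathcal U_\star$ of $y^\star$, and all their constants are positive. As in the Itô calculation of [1], $\phi^*$ is understood to be $C^2$ around $\mathcal X_\star$.

**Assumption 1** (Local regularity). On $\mathcal X_\star$, $m_\phi I\preceq\nabla^2\phi^*\preceq M_\phi I$. On $\mathcal U_\star$, $\Psi$ is $L_\Psi$-Lipschitz. If $x,x+e\in\mathcal X_\star$, then $y,\hat y\in\mathcal U_\star$ and

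$$
\|\Sigma(z)\|_F\le\sigma_X,\qquad\|\widetilde\Sigma(z)\|_F\le\sigma_E,\qquad\|\Psi(y)\|\le B_\Psi .
$$

**Assumption 2** (Bregman growth). If $x\in\mathcal X_\star$ and $y\in\mathcal U_\star$, then $\langle\Psi(y),y-y^\star\rangle\ge c_{\rm vs}D_{\phi^*}(x,x^\star)$.

Define the closed convex set $\mathcal K_r\triangleq\{\mathcal V\le r\}$ and the exit time $\tau_r\triangleq\inf\{t\ge0:Z_t\notin\mathcal K_r\}$. Call $r>0$ *admissible* if $x,x+e\in\mathcal X_\star$ for all $(x,e)\in\mathcal K_r$. Any positive radius smaller than an admissible one is admissible.

Put $C_\phi\triangleq2M_\phi^2/m_\phi$ and $C_{\rm mix}\triangleq L_\Psi M_\phi\sqrt{C_\phi}$. Following [1], we suppose throughout that $\kappa\alpha>C_{\rm mix}^2/(2c_{\rm vs})$, fix any $\mu\in\big(1/(\kappa\alpha),\,2c_{\rm vs}/C_{\rm mix}^2\big)$, and set

$$
\begin{gathered}
c_D\triangleq c_{\rm vs}-\frac{\mu C_{\rm mix}^2}{2},\qquad
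c_E\triangleq\frac{\kappa\alpha}{2}-\frac1{2\mu},\qquad
\lambda\triangleq\min\Big\{c_D,\frac{2c_E}{\kappa}\Big\},\\
b\triangleq\frac{M_\phi\sigma_X^2+\kappa\sigma_E^2+\kappa\alpha\eta^2B_\Psi^2}{2},\qquad
\gamma\triangleq C_\phi\sigma_X^2+2\kappa\sigma_E^2 .
\end{gathered} \tag{4}
$$

These constants are positive and do not depend on $r$. The bounds of [1] are expressed through

$$
A_T\triangleq e^{-\lambda T}\mathcal V(Z_0)+\frac b\lambda(1-e^{-\lambda T}),\qquad
\varepsilon_T(r)\triangleq\min\Big\{1,\frac{\mathcal V(Z_0)+bT}{r}\Big\},\qquad
\nu_r^2\triangleq\gamma r. \tag{5}
$$

### C. Local drift, exit, and terminal deviation

Let $\mathcal L$ be the generator of (3), and let

$$
\Gamma(z)\triangleq\|\Sigma(z)^\top(y-y^\star)\|^2+\kappa^2\|\widetilde\Sigma(z)^\top e\|^2 \tag{6}
$$

be the rate of quadratic variation of $\mathcal V(Z_t)$.

**Lemma 1** (Drift and variance rate). *Under Assumptions 1 and 2, for every admissible $r$,*

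$$
\mathcal L\mathcal V\le b-\lambda\mathcal V
\quad\text{and}\quad
\Gamma\le\gamma\mathcal V
\qquad\text{on }\mathcal K_r. \tag{7}
$$

The proof is a direct calculation, given in the Appendix.

**Theorem 2.** *Under Assumptions 1 and 2, let $r$ be admissible, let $T\ge0$, and put $\Delta\triangleq\nu_r\sqrt{(1-e^{-\lambda T})/\lambda}$. Then*

$$
\mathbb E\big[\mathcal V(Z_T)\mathbf 1_{\{\tau_r>T\}}\big]\le A_T, \tag{8}
$$

$$
\mathbb P\big(\tau_r\le T\ \text{ or }\ \mathcal V(Z_T)>A_T+\Delta\big)\le\varepsilon_T(r). \tag{9}
$$

*In particular, $\mathbb P(\tau_r\le T)\le\varepsilon_T(r)$, and*

$$
\mathbb E\big[D_{\phi^*}(X_T,x^\star)\mathbf 1_{\{\tau_r>T\}}\big]\le A_T,\qquad
\mathbb E\big[\|E_T\|^2\mathbf 1_{\{\tau_r>T\}}\big]\le\frac{2A_T}{\kappa}. \tag{10}
$$

*Proof.* We may assume $T>0$ and $Z_0\in\mathcal K_r$, since the claims are immediate otherwise. Write

$$
\xi_t=\mathcal V(Z_t),\qquad\theta=T\wedge\tau_r,\qquad\rho=e^{-\lambda T},\qquad\beta=\xi_0+bT .
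$$

By continuity, $\xi_t\le r$ on $[0,\theta]$, and $\xi_\theta=r$ when $\tau_r\le T$. On $[0,\theta]$, Itô's formula and (7) give $d\xi_t\le(b-\lambda\xi_t)\,dt+dM_t$, where $M$ is a square-integrable martingale with $M_0=0$ and $d[M]_t\le\gamma\xi_t\,dt$. Integrating with the weights $1$ and $e^{-\lambda(T-t)}$ yields

$$
\xi_\theta+\lambda\int_0^\theta\xi_t\,dt\le\beta+M_\theta, \tag{11}
$$

$$
e^{-\lambda(T-\theta)}\xi_\theta\le A_T+N,\qquad N\triangleq\int_0^\theta e^{-\lambda(T-t)}\,dM_t. \tag{12}
$$

Taking expectations in (12) proves (8), and hence (10).

Let $\Lambda\triangleq\lambda\,\mathbb E\int_0^\theta\xi_t\,dt$ be the expected dissipation. Apply (8) at each time $t\le T$, and use $\dot A_t=b-\lambda A_t$ and $A_T\ge\rho\beta$, to get

$$
\Lambda\le\lambda\int_0^TA_t\,dt=\beta-A_T\le(1-\rho)\beta. \tag{13}
$$

The Itô isometry gives $\mathbb E N^2\le\gamma\Lambda/\lambda$. Since $\Delta^2=\gamma r(1-\rho)/\lambda$, Chebyshev's inequality yields

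$$
(1-\rho)\,r\,\mathbb P(N>\Delta)\le\Lambda. \tag{14}
$$

Let $F$ be the event in (9). We must show $r\,\mathbb P(F)\le\beta$. On $F\cap\{\tau_r>T\}$ we have $\theta=T$ and $\xi_\theta>A_T+\Delta$, so $N>\Delta$ by (12).

If $A_T+\Delta<\rho r$, then exit also forces $N\ge\rho r-A_T>\Delta$, again by (12). Thus $F\subseteq\{N>\Delta\}$, and (13) and (14) give $r\,\mathbb P(F)\le\beta$.

If $A_T+\Delta\ge\rho r$, then

$$
r\,\mathbf 1_F\le\xi_\theta+(1-\rho)\,r\,\mathbf 1_{\{N>\Delta\}},
$$

because $\xi_\theta=r$ upon exit, while $\xi_\theta>\rho r$ and $N>\Delta$ on the rest of $F$. Taking expectations and using (14) and then (11), we obtain $r\,\mathbb P(F)\le\mathbb E\xi_\theta+\Lambda\le\beta$. ∎

**Theorem 3.** *Under the assumptions of Theorem 2, let $\delta\in(0,1)$. With probability at least $1-\delta-\varepsilon_T(r)$,*

$$
\mathcal V(Z_T)\le A_T+\nu_r\sqrt{\frac{1-e^{-\lambda T}}{\lambda}(1-\delta)}
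\le A_T+\nu_r\sqrt{\frac{1-e^{-2\lambda T}}{\lambda}\log\frac1\delta}. \tag{15}
$$

*The same bounds hold for $D_{\phi^*}(X_T,x^\star)$.*

*Proof.* Apply (9) at the admissible radius $(1-\delta)r$. The first inequality in (15) then holds with probability $p\ge1-\beta/((1-\delta)r)$, where $\beta=\mathcal V(Z_0)+bT$. Hence

$$
p\ge(1-\delta)p\ge1-\delta-\beta/r,
$$

which together with $p\ge0$ gives $p\ge1-\delta-\varepsilon_T(r)$. The second inequality in (15) follows from $1-\delta\le\log(1/\delta)$, and the last assertion from $D_{\phi^*}(X_T,x^\star)\le\mathcal V(Z_T)$. ∎

**Remark 1** (Comparison). The outer inequality in (15) is exactly [1, Thm. 3]. For $\delta\le1/e$, (9) alone improves both its deviation term and its failure probability. The exponential argument in [1, App. B] also shows, as an intermediate step, that the paths which stay in $\mathcal K_r$ and violate the outer inequality have probability at most $\delta$. That estimate is not part of the theorems of [1], and we neither use nor reprove it.

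**Remark 2** (Finite-variance noise). The proofs of (8), (9), and (15) use only the scalar drift inequality, the isometry, and the fact that $\xi_\theta\ge r$ upon exit. They therefore apply to any nonnegative càdlàg process $\xi$ with the same drift bound whose martingale part has predictable variation $d\langle M\rangle_t\le\gamma\xi_t\,dt$. In that generality $N$ need not have exponential moments, so the inequality used in [1] is unavailable.

## IV. Conclusion

The terminal-time guarantees for the predictive mirror path follow from the mean and variance of its stopped energy. Retaining the dissipation lets one estimate cover both exit and terminal deviation, and the high-probability theorem of [1] follows from that estimate at a smaller radius. The guarantees remain local and finite-horizon. Since only second moments enter, discretizations of (3) with finite-variance gradient noise are a natural next application.

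## Appendix

### A. Proof for Lemma 1

Fix $(x,e)\in\mathcal K_r$ and write $D=D_{\phi^*}(x,x^\star)$. The convex set $\mathcal K_r$ contains $(x^\star,0)$, $(x,0)$, and $(x,e)$. By admissibility, the segments $[x^\star,x]$ and $[x,x+e]$ therefore lie in $\mathcal X_\star$. The Hessian bounds along these segments give

$$
\|y-y^\star\|^2\le M_\phi^2\|x-x^\star\|^2\le C_\phi D,\qquad\|\hat y-y\|\le M_\phi\|e\|. \tag{16}
$$

Hence $\Gamma\le C_\phi\sigma_X^2D+\kappa^2\sigma_E^2\|e\|^2\le\gamma\mathcal V$.

Since $\nabla\mathcal V=(y-y^\star,\kappa e)$,

$$
\mathcal L\mathcal V=-\langle y-y^\star,\Psi(\hat y)\rangle-\kappa\alpha\langle e,e+\eta\Psi(y)\rangle
+\tfrac12\operatorname{Tr}\big(\Sigma^\top\nabla^2\phi^*(x)\Sigma\big)+\tfrac\kappa2\|\widetilde\Sigma\|_F^2 .
$$

The last two terms sum to at most $(M_\phi\sigma_X^2+\kappa\sigma_E^2)/2$. For the first two, Assumptions 1 and 2, (16), and Young's inequality give

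$$
\begin{aligned}
-\langle y-y^\star,\Psi(\hat y)\rangle&\le-c_{\rm vs}D+C_{\rm mix}\sqrt D\,\|e\|\le-c_DD+\frac{\|e\|^2}{2\mu},\\
-\kappa\alpha\langle e,e+\eta\Psi(y)\rangle&\le\frac{\kappa\alpha}{2}\big(\eta^2B_\Psi^2-\|e\|^2\big).
\end{aligned}
$$

Adding these bounds yields $\mathcal L\mathcal V\le b-c_DD-c_E\|e\|^2\le b-\lambda\mathcal V$. ∎
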